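\documentclass[12pt]{article}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Tn}{\hat{\mathcal{T}}_n}

\title{Estimating delay and tardiness sensitivity:\\ a short proof of consistency and asymptotic normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Customers visit a single server queue every day and time their arrivals so as to balance a waiting cost, with rate $\alpha$, against a tardiness cost, with rate $\beta$. Ravner and Wang proposed an estimator of $\theta=\beta/(\alpha+\beta)$ based on periodic queue length observations, and showed that it is strongly consistent and asymptotically normal. This note proves both results by one short argument. A single day with two suitably timed customers permanently fixes the set of sampling times that the estimator uses. From that day on, the estimator is exactly a sample mean of independent and identically distributed real random variables, so the classical limit theorems apply. The argument covers every sampling grid on which the estimator can be defined, including grids that contain the opening time.
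\end{abstract}

\section{Introduction}

Someone who wants to be served soon after a facility opens must accept a long queue. The way customers resolve this trade-off shapes the daily congestion, so a manager can hope to learn their preferences by counting how many are present at a few times of the day.

Consider a first-come first-served server that opens at time zero and has exponential service times with rate $\mu$. The daily number of customers is Poisson with mean $\lambda$. A customer pays $\alpha>0$ per unit of waiting time, and $\beta>0$ per unit of time between the opening and the start of her service. In a symmetric Nash equilibrium all arrival times in use are equally costly. This forces the expected queue length to fall at rate $\mu\theta$, where $\theta=\beta/(\alpha+\beta)$, on the interval of arrivals that follows the opening.

\citet{RW23} estimate this interval from the data, and then average empirical slopes between sampling times inside it. Their main results, Theorems~1 and~2, state that the estimator is strongly consistent and asymptotically normal with an explicit variance. The point that needs care is that the same observations select the sampling times and estimate the slopes. We give a simpler proof of both theorems.

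\subsection{Literature review}

Arrival time games for stochastic queues originate with \citet{GH83}. Equilibria under waiting and tardiness costs were characterized by \citet{H13} and \citet{JS13}, and the area is surveyed by \citet{HR21}. On the statistical side, \citet{ANT21} review inference for queues, and \citet{IRM23} estimate the patience of customers whose balking is not observed.

The closest work, and the only earlier proof of the two theorems that we know of, is \citet{RW23}; our references are to its arXiv version. There, consistency comes from the law of large numbers at each sampling time and the continuous mapping theorem. A separate result, their Proposition~3, treats each end of the estimated interval by an explicit probability bound, and uses monotonicity to pass from convergence in probability to almost sure convergence. Normality is then derived from a multivariate central limit theorem for a vector whose index set is random, followed by the delta method.

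We keep two of their observations: arrivals without departures reveal the support, and the estimator is linear in the data once the sampling times are selected. We also use the familiar principle that a consistent selection step does not change a limit distribution \citep{P91}. What we need of these ideas is proved below.

\subsection{Outline of the proof and contribution}

The proof replaces the successive limit arguments by an identity. Sooner or later there is a day with one early customer, one late customer, and no departure before the last observation. The record of that day, $0,\dots,0,1,\dots,1,2,\dots,2$, settles both ends of the estimated interval forever. If each day's record is reduced to one number \emph{before} averaging over days, then from that day on the estimator is an ordinary sample mean. No endpoint bounds, vector limit theorem, continuous mapping theorem or delta method are needed, and the variance formula is just the variance of one summand. The argument also identifies exactly which sampling times are selected, which corrects a boundary case of the original statement.

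Sections~\ref{sec:pre} and~\ref{sec:est} recall the model and the estimator. Section~\ref{sec:asy} states and proves the theorems. Section~\ref{sec:ext} treats closing times and arrivals before the opening.

\section{Preliminaries}\label{sec:pre}

Until Section~\ref{sec:ext} there is no closing time and nobody arrives before time zero; those who arrive at zero are served in random order. Let $M$ be the number of customers on a given day. Their arrival times have the equilibrium distribution $F_e$, and $M$, the arrival times and the service times are mutually independent. Let $Q(t)\le M$ be the number of customers in the system at time $t$, including any who arrive at $t$.

As in \citet{RW23}, the statistical model is the equilibrium of \citet{H13}. That is, for some $0<t_a<t_b$, the distribution $F_e$ consists of an atom at $0$ and a positive density on $(t_a,t_b)$, and the expected cost of arriving at $t$ equals a constant $c$ on $\{0\}\cup[t_a,t_b]$.

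Put $X(t)=Q(t)$ for $t>0$ and $X(0)=Q(0)/2$, where the factor $1/2$ accounts for the random order at the opening. The expected wait of a customer arriving at $t$ is $\E[X(t)]/\mu$, so her expected cost is $(\alpha+\beta)\E[X(t)]/\mu+\beta t$. The equilibrium condition therefore reads
\begin{equation}\label{eq:line}
\E[X(t)]=\frac{c\mu}{\alpha+\beta}-\mu\theta t,\qquad t\in\{0\}\cup[t_a,t_b].
\end{equation}

\section{Estimation of $\theta$}\label{sec:est}

The manager knows $\mu$ and observes the queue at times $0\le t_1<\dots<t_m$ on $n$ independent days. Write $Q_l$ and $X_l$ for the processes on day $l$. The estimator of Ravner and Wang first locates the earliest and the latest observed increase,
\begin{align*}
\hat a_n&=\min\{i>1: Q_l(t_i)>Q_l(t_{i-1})\text{ for some }l\le n\},\\
\hat b_n&=\max\{i<m: Q_l(t_{i+1})>Q_l(t_i)\text{ for some }l\le n\},
\end{align*}
with $\min\emptyset=\infty$ and $\max\emptyset=-\infty$, and selects the times
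\[
\Tn=\{t_i:\ t_i=0\ \text{ or }\ \hat a_n\le i\le\hat b_n\}.
\]
Each selected time is then paired with the selected time farthest from it. For a set $A$ of at least two sampling times, let $d_A(t)$ be the point of $A$ farthest from $t$, with ties broken by any fixed rule, and define the linear functional
\begin{equation}\label{eq:H}
H_A(x)=\frac1{|A|}\sum_{t\in A}\frac{x(d_A(t))-x(t)}{\mu\,(t-d_A(t))}.
\end{equation}
The estimator is
\begin{equation}\label{eq:est}
\hat\theta_n=H_{\Tn}\Big(\frac1n\sum_{l=1}^nX_l\Big).
\end{equation}
If $|A|<2$ no slope can be formed, and we set $H_A=0$ for definiteness.

\section{Asymptotic analysis}\label{sec:asy}

The results are stated in terms of the deterministic set
\[
S=\{t_i:\ t_i=0\ \text{ or }\ t_i\in(t_a,t_b)\cap(t_1,t_m)\}.
\]
We assume that $|S|\ge2$. This loses nothing: the proof begins by showing that $\Tn\subseteq S$, so on any other grid no slope is ever formed.

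\begin{theorem}\label{thm:lln}
The estimator $\hat\theta_n$ converges to $\theta$ almost surely as $n\to\infty$.
\end{theorem}

\begin{theorem}\label{thm:clt}
For $t_i\in S$ let
\[
k_i=|S|\,\mu\,(t_i-d_S(t_i)),\qquad
g_i=\Big(\sum_{t_j\in S:\ d_S(t_j)=t_i}\frac1{k_j}\Big)-\frac1{k_i},
\]
and let $g_i=0$ for $t_i\notin S$. Write $v(t)=\mathrm{Var}[X(t)]$ and $\rho(s,t)=\mathrm{Cov}[X(s),X(t)]$. Then $\sqrt n\,(\hat\theta_n-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$ as $n\to\infty$, where
\begin{equation}\label{eq:var}
\sigma^2=\sum_i g_i^2\,v(t_i)+2\sum_{i<j}g_ig_j\,\rho(t_i,t_j).
\end{equation}
\end{theorem}

When $0$ is not sampled, $X=Q$ on the grid and these are Theorems~1 and~2 of \citet{RW23}; Remark~\ref{rem:grid} compares the statements in detail.

The only limit theorems in the proof are the classical ones: if $Y_1,Y_2,\dots$ are i.i.d.\ real random variables with mean $\theta$ and variance $\sigma^2<\infty$, then their sample mean satisfies $\bar Y_n\to\theta$ almost surely and $\sqrt n\,(\bar Y_n-\theta)\xrightarrow{d}\mathcal N(0,\sigma^2)$ \citep[Theorems 2.4.1 and 3.4.1]{D19}.

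\subsection{Strong consistency and asymptotic normality}\label{sec:proof}

\begin{proof}[Proof of Theorems \ref{thm:lln} and \ref{thm:clt}]
Time $0$ belongs to both $\Tn$ and $S$, or to neither. A time $t>0$ is selected only if there has been an arrival in $(t_1,t]$ on some day and an arrival in $(t,t_m]$ on some day. Almost surely all positive arrival times lie in $(t_a,t_b)$, and hence $\Tn\subseteq S$ for all $n$.

Let $s\le s'$ be the first and last positive points of $S$. Call a day \emph{good} if it has exactly two customers, one arriving in $(t_1,s)$ and one in $(s',t_m)$, and the first service time exceeds $t_m$. Both open intervals meet $(t_a,t_b)$, so a day is good with positive probability. Days are independent, so the index $N$ of the first good day is almost surely finite. On that day
\[
Q_N(t_1)=0,\qquad Q_N(s)=Q_N(s')=1,\qquad Q_N(t_m)=2.
\]
Thus for $n\ge N$ we have $t_{\hat a_n}\le s$ and $t_{\hat b_n}\ge s'$, and so $\Tn=S$. Since $H_S$ is linear, almost surely
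\begin{equation}\label{eq:key}
\hat\theta_n=\bar Y_n\quad\text{for all }n\ge N,\qquad\text{where }Y_l=H_S(X_l).
\end{equation}

The variables $Y_1,Y_2,\dots$ are i.i.d., because $S$ is deterministic. By \eqref{eq:line}, each quotient in the sum defining $H_S(X_l)$ has mean $\theta$, so $\E[Y_l]=\theta$. Collecting terms in \eqref{eq:H} gives $Y_l=\sum_ig_iX_l(t_i)$, whose variance is \eqref{eq:var}; it is finite because $0\le X(t)\le M$. Both theorems therefore hold with $\bar Y_n$ in place of $\hat\theta_n$. By \eqref{eq:key} they hold for $\hat\theta_n$: the two sequences eventually coincide, and the distribution functions of their scaled errors differ by at most $\Prob(N>n)\to0$.
\end{proof}

\begin{remark}\label{rem:grid}
Ravner and Wang assume $t_1>0$. They define the weights $g_i$ from the selected set, and sum \eqref{eq:var} over the set $\tilde S$ of sampling times in $[t_a,t_b]$. If $t_1<t_a$, $t_m>t_b$, and neither $t_a$ nor $t_b$ is sampled, then $\tilde S=S$ and the statements agree. Otherwise the first or last point of $\tilde S$ is never selected, contrary to their Proposition~3. Their formula remains valid if the weights are computed from $S$ and the unselected points get weight zero, as in Theorem~\ref{thm:clt}.

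It can fail if the weights are computed from $\tilde S$. Take five sampling times $u$, $u\pm\varepsilon$, $u\pm h$ in $(t_a,t_b)$, with $0<\varepsilon<h$. Then $S=\{u-\varepsilon,u,u+\varepsilon\}$, and $Z=3\mu\varepsilon Y_1$ is an integer by \eqref{eq:H}. From $\E[Z^2]\ge\E[Z]$ we get $\sigma^2\ge\theta/(3\mu\varepsilon)-\theta^2$. Weights computed from $\tilde S$ would instead give $\mathrm{Var}[H_{\tilde S}(X)]\le\E[M^2]/(\mu h)^2$, which is strictly smaller for small $\varepsilon$.
\end{remark}

\begin{remark}
If a set $A$ of at least two sampling times is known in advance to lie in $\{0\}\cup[t_a,t_b]$, the manager can skip the selection and use $H_A$ in \eqref{eq:est}. Then \eqref{eq:key} holds with $A$ in place of $S$ and $N=1$, and the last paragraph of the proof gives both theorems for this estimator.
\end{remark}

\subsection{Computing the variance}

The proof also shows how to obtain $\sigma^2$ from the data, without computing $F_e$ or any covariance. Let
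\[
\hat\sigma_n^2=\frac1n\sum_{l=1}^nH_{\Tn}(X_l)^2-\hat\theta_n^2.
\]
For $n\ge N$ this equals $n^{-1}\sum_{l\le n}Y_l^2-\bar Y_n^2$, which tends to $\sigma^2$ almost surely by the strong law for integrable variables. A day without customers has $Y_l=0$, so $\sigma^2\ge e^{-\lambda}\theta^2>0$. Slutsky's lemma now gives $\sqrt n\,(\hat\theta_n-\theta)/\hat\sigma_n\xrightarrow{d}\mathcal N(0,1)$, and hence asymptotic confidence intervals for $\theta$.

\section{Extensions}\label{sec:ext}

\citet[Section 6]{RW23} adapt their estimator to two other equilibria of \citet{H13}. The proof of Section~\ref{sec:proof} applies to both.

Suppose that there is a closing time $T$ and that some customers arrive after time zero. Either the equilibrium is unchanged, or it has the form given in Section~\ref{sec:pre} with $t_b=T$. In both cases the theorems and the proof stand as written.

Suppose instead that customers may queue before the opening and keep their places. Then $F_e$ is given by a positive density on an interval $(t_a,t_b)$ with $t_a<0<t_b$, and has no atom. The expected cost is $(\alpha+\beta)\E[Q(t)]/\mu-\alpha t$ for $t<0$ and $(\alpha+\beta)\E[Q(t)]/\mu+\beta t$ for $t\ge0$. Hence \eqref{eq:line} holds on $[t_a,t_b]$ for the square integrable variables
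\[
X(t)=Q(t)-\mu\min\{t,0\}.
\]
Allow negative sampling times, and delete the clause ``$t_i=0$'' from the definitions of $\Tn$ and $S$. All arrivals now lie in $(t_a,t_b)$, so again $\Tn\subseteq S$. Take $s$ and $s'$ to be the first and last points of $S$, and require the first service time of a good day to exceed $|t_m|$. Since service cannot start before zero, nobody leaves by time $t_m$ on such a day. Identity \eqref{eq:key} and both theorems follow as before.

\end{document}
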